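\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Nested Confidence Ellipsoids and Applications to Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest ellipsoid of probability $90\%$ need not lie inside the smallest ellipsoid of probability $95\%$. Yet depth contours, anomaly scores and conformal $p$-values all need confidence sets that are nested. We ask: \emph{for an arbitrary distribution on $\R^d$, can one nested family of ellipsoids have nearly minimum volume at every confidence level?}

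We show that there is always a nested family whose member of coverage $1-\alpha$ is within a factor
\[
O\Big(\sqrt{\min\{d,\ \log\log\beta,\ \log\log(1/\alpha)\}}\Big),
\]
in $\vol^{1/d}$, of the best ellipsoid of condition number at most $\beta$ and coverage $1-\alpha/4$. Here $\beta=\infty$ is allowed. Both parts of the guarantee are sharp. The volume factor is optimal up to a constant in all three parameters, even if $4$ is replaced by any larger constant. If $4$ is replaced by any smaller constant, the best factor jumps to $\beta^{\Omega(1)}$.

The main tool is an uncrossing theorem for ellipsoids. We prove it by realizing the optimality conditions of a convex program as a lossless linear system with $d$ states. Uncrossing takes one semidefinite program. Combined with the single-level algorithm of Gao, Shan, Srinivas and Vijayaraghavan, it gives a polynomial time conformal predictor with simultaneous volume guarantees across confidence levels.
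\end{abstract}

\section{Introduction}

A confidence ellipsoid summarizes where a distribution $\calD$ on $\R^d$ puts most of its mass, and the summary is more informative when the ellipsoid is small. An \emph{ellipsoid} is a set $E=\{x:(x-c)^\top Q(x-c)\le 1\}$ with $Q\succ0$. It is \emph{centered} if $c=0$, and \emph{$\beta$-conditioned} if its longest axis is at most $\beta$ times its shortest. We measure its size by the volume radius
\[
r(E)=(\vol(E)/\kappa_d)^{1/d}=\det(Q)^{-1/(2d)},
\]
where $\kappa_d$ is the volume of the unit ball $B$. For $\alpha\in(0,1)$ and $\beta\in[1,\infty]$, let
\begin{equation}\label{eq:opt}
\OPT_\beta(\alpha)=\inf\{r(F):\ F\text{ is a $\beta$-conditioned ellipsoid},\ \calD(F)\ge1-\alpha\}.
\end{equation}
So that ratios to this benchmark make sense, we assume throughout that $\OPT_\beta(1/2)>0$. This holds, for example, whenever $\calD$ has a density. The distribution is otherwise arbitrary.

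For $\beta=\infty$, problem \eqref{eq:opt} defines Rousseeuw's minimum volume ellipsoid \cite{Rou85}. Gao, Shan, Srinivas and Vijayaraghavan \cite{GSSV25b} introduced the $\beta$-conditioned benchmark. They approximate it in polynomial time within $O(\beta)^{O(\gamma)}$, at the cost of multiplying the miscoverage by $O(1/\gamma)$.

That guarantee concerns one value of $\alpha$. Many uses of confidence sets involve all values together. To rank observations by how atypical they are, or to attach a $p$-value to each of them, one needs a score whose sublevel sets are the confidence sets. In other words, one needs a \emph{nested system}: ellipsoids $E(\alpha)$, $\alpha\in(0,1)$, with
\[
\calD(E(\alpha))\ge1-\alpha,\qquad\text{and}\qquad E(\alpha')\subseteq E(\alpha)\ \text{ whenever }\alpha'>\alpha .
\]
The conformal predictor of \cite{GSSV25b} uses such a system for calibration, but controls its volume only at a level chosen in advance.

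The obvious constructions do not work. Solving \eqref{eq:opt} separately at each level gives ellipsoids that cross. Dilating a single ellipsoid can lose a factor $\sqrt\beta$ already in the plane (Remark~\ref{rem:dilate}). The algorithm of \cite{GSSV25b} discards points in rounds, and so it produces nested \emph{sets of points}. But the minimum volume enclosing ellipsoids of nested sets also cross, because deleting a point can shorten some axes and lengthen others. This leads to the following question.

\begin{tcolorbox}
\textbf{Question} (Nested confidence ellipsoids). For which coverage slack $K\ge1$ and which factor $\Gamma$ does every distribution have a nested system with
\[
r(E(\alpha))\le\Gamma\cdot\OPT_\beta(\alpha/K)\qquad\text{for all }\alpha\in(0,1)\,?
\]
\end{tcolorbox}

\subsection{Our Results}

The answer is governed by the quantity
\[
\Lambda(d,\beta,\alpha)=\min\big\{d,\ \ln\ln(16\beta),\ \ln\ln(16/\alpha)\big\}\ \ge 1 .
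\]

\begin{theorem}[Nested confidence ellipsoids]\label{thm:main}
There is a universal constant $C$ with the following property. For every $\beta\in[1,\infty]$ and every distribution on $\R^d$, there is a nested system of concentric ellipsoids with
\[
r(E(\alpha))\le C\sqrt{\Lambda(d,\beta,\alpha)}\cdot\OPT_\beta(\alpha/4)\qquad\text{for all }\alpha\in(0,1).
\]
\end{theorem}

Thus the price of nestedness is $O(\sqrt{\log\log(1/\alpha)})$ against all ellipsoids, in any dimension. Against $\beta$-conditioned ellipsoids it is $O(\sqrt{\log\log\beta})$, uniformly in $\alpha$. No constant slack removes these iterated logarithms, even if the centers may vary.

\begin{theorem}[The volume factor is optimal]\label{thm:lb}
For every $K\ge1$ there is $c_K>0$ such that the following holds for all $d\ge1$, $\beta\in[1,\infty]$ and $\alpha_0\in(0,1/2]$. There is a distribution on $\R^d$ for which every nested system has a level $\alpha\ge\alpha_0$ with
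\[
r(E(\alpha))\ge c_K\sqrt{\Lambda(d,\beta,\alpha_0)}\cdot\OPT_\beta(\alpha/K).
\]
\end{theorem}

With any slack below $4$, the dependence on the condition number becomes polynomial.

\begin{theorem}[The slack is optimal]\label{thm:four}
For every $K\in[1,4)$ there are a dimension $d$ and an exponent $\theta>0$ such that the following holds for every finite $\beta\ge1$. There is a distribution on $\R^d$ for which every nested system has a level $\alpha$ with
\[
r(E(\alpha))\ge\frac{\beta^{\theta}}{2d}\cdot\OPT_\beta(\alpha/K).
\]
For $K=1$ one can take $d=2$ and $\theta=1/4$.
\end{theorem}

Both lower bounds are unconditional. We have not optimized the constants, and we do not determine the best exponent $\theta$ for $K<4$.

\subsubsection{Uncrossing Ellipsoids and Algorithmic Applications}

Arbitrary sets $F_1,\dots,F_T$ become nested if we replace $F_t$ by $F_t\cap\dots\cap F_T$. Our main geometric result does the same within the class of ellipsoids. Throughout, let
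\[
\lambda_t=\min\{d,\ 1+\ln t\}.
\]

\begin{theorem}[Uncrossing]\label{thm:uncross}
Let $F_t=\{x:x^\top P_tx\le1\}$, $t\in[T]$, be centered ellipsoids in $\R^d$. There are centered ellipsoids $E_t=\{x:x^\top Q_tx\le1\}$ with $E_1\subseteq\dots\subseteq E_T$ such that, for every $t$,
\[
F_t\cap\dots\cap F_T\subseteq E_t\qquad\text{and}\qquad\tr(P_tQ_t^{-1})\le900\,d\lambda_t .
\]
In particular, $r(E_t)\le30\sqrt{\lambda_t}\;r(F_t)$.
\end{theorem}

For example, any chain of $T$ symmetric convex bodies can be enclosed in a chain of ellipsoids, each within a factor $O(\sqrt{\log T})$ in volume radius of the L\"owner ellipsoid of its body. The construction for Theorem~\ref{thm:lb} shows that this is tight when $d\ge\log T$.

Theorem~\ref{thm:main} is an existence statement, since even one level is hard to approximate \cite{GSSV25b}. Uncrossing, however, is a semidefinite program (SDP), so it can be applied to the output of any single-level algorithm.

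\begin{theorem}[Polynomial time algorithm]\label{thm:alg}
There are universal constants $C$ and $c_1\in(0,1/4]$ and a randomized polynomial time algorithm with the following guarantee. Let $\calD$ be uniform on $n$ given points of $\R^d$, and let $\gamma\in(0,1)$ and $\beta\in[1,\infty)$. With high probability, the algorithm returns a nested system with
\[
r(E(\alpha))\le C\sqrt{\Lambda(d,\infty,\alpha)}\;(4\beta)^{2\gamma(1+1/d)}\cdot\OPT_\beta(c_1\gamma\alpha)\qquad\text{for all }\alpha\in(0,1).
\]
\end{theorem}

\paragraph{Statistical application.} Theorem~\ref{thm:alg} gives a single conformal score with ellipsoidal level sets. Its prediction sets are valid at every level. They have a volume guarantee simultaneously at all levels above the sampling error (Theorem~\ref{thm:conformal}).

\subsection{Technical Overview}

\paragraph{From levels to uncrossing.} Let $F_t$ be a nearly optimal ellipsoid with miscoverage $2^{-t-1}$. Then $\bigcap_{u\ge t}F_u$ has miscoverage at most $2^{-t}$, and it can serve every $\alpha\in[2^{-t},2^{-t+1})$. This standard doubling step is the source of the slack $4$. The difficulty is to return to ellipsoids. The natural choice $Q_t=\frac1T\sum_{u\ge t}P_u$ is nested and encloses the right sets, but it can lose a factor $\sqrt T$. We need an exponentially smaller loss.

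\paragraph{Optimality conditions as a storage system.} For a single minimum volume enclosing ellipsoid, optimality says that the shape matrix equals a weighted second moment $W$ of the enclosed points. With nesting constraints, this equality weakens to an inequality between prefix sums,
\[
Y_t=\sum_{s\le t}\big(W_s-G_sG_s^\top\big)\succeq0 .
\]
Here $W_s$ is a second moment of points enclosed at level $s$, and $G_s$ describes the ellipsoid at that level. So second moment supplied at level $s$ can be stored in $Y_t$ and used to inflate a later ellipsoid. We must bound how much inflation this can cause.

\paragraph{The store has only $d$ dimensions.} Taking square roots turns the storage process into a norm-preserving linear system with a $d$-dimensional state. Let $U_{st}$ be its $d\times d$ transfer matrix from level $s$ to level $t$. Everything that crosses a level $k$ passes through the state, so the block $(U_{st})_{s\le k\le t}$ is a contraction of rank $O(d)$. Summing the squared Frobenius norms of these blocks gives
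\[
\sum_{s\le t}(t-s+1)\|U_{st}\|_F^2=O(dT).
\]
When all levels have equal dual weight, the loss in volume radius is at most $\frac1{T\sqrt d}\sum_{s\le t}\|U_{st}\|_F$. By Cauchy--Schwarz this is at most a constant times the square root of a harmonic sum, which is $O(\sqrt{\log T})$. Unequal weights are handled by measuring $t-s$ in a suitable scale. Using nuclear norms in place of Frobenius norms gives the bound $O(\sqrt d)$.

\paragraph{Bounded condition number.} We may thin out the levels so that the optimal radius doubles at each step. Two $\beta$-conditioned centered ellipsoids that are $2\log_2\beta$ steps apart are then nested automatically. So only windows of $O(\log\beta)$ levels need uncrossing.

\paragraph{Lower bounds.} We build a distribution whose tails grow along $L$ coordinates at widely separated rates. Nestedness forces the ellipsoids, after rescaling and averaging over levels, to be nearly aligned with these coordinates. The best ellipsoid at each level is instead strongly skewed, and alignment costs a factor $\Omega(\sqrt L)$. The construction uses $2^{O(L)}$ levels, so $\beta$ and $1/\alpha$ are doubly exponential in $L$. Theorem~\ref{thm:four} embeds the online bidding problem.

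\subsection{Related Work}

\paragraph{Small confidence sets.} The closest works are those of Gao, Shan, Srinivas and Vijayaraghavan on balls \cite{GSSV25a} and on ellipsoids \cite{GSSV25b}. Both treat one level at a time. Nested sets are a standard way to formulate conformal prediction \cite{GKR22}, and Lee and Scott \cite{LS10} impose nesting constraints on one-class support vector machines. We are not aware of earlier upper or lower bounds on the cost of nesting confidence ellipsoids.

\paragraph{Monotone ellipsoidal rounding.} Streaming algorithms also produce increasing sequences of ellipsoids \cite{MMO22,WY22}. Makarychev, Manoj and Ovsiankin \cite[Lemma 21]{MMO22} prove a bound $\tr(PQ^{-1})=O(d\log(2\beta))$ against every $\beta$-conditioned centered enclosing ellipsoid. Used in place of our uncrossing step, this would give the factor $O(\sqrt{\log\beta})$, which is the best we know how to derive from earlier work. In the streaming model, \cite{MMO24} show that monotone rounding of general polytopes must lose a logarithm of the aspect ratio. Our problem is offline, and knowing the later sets improves the dependence on $\beta$ exponentially.

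\paragraph{Incremental approximation.} Doubling, and the optimality of the ratio $4$ in online bidding, are well known from incremental and hierarchical clustering \cite{CKNY08,LNRW10}. The recurrence in the proof of Theorem~\ref{thm:four} is the standard one from that literature.

\paragraph{Linear systems and operator theory.} Orthogonal realizations of time-varying systems, and the fact that the state dimension bounds the rank of each Hankel block, are classical \cite{DV98}. Lemma~\ref{lem:sum}(b) is a weighted, time-varying form of the bound on the $\ell_1$ norm of an impulse response by the nuclear norm of its Hankel operator \cite{BD87,GCP88}. Our lower bound combines lacunary eigenvalues with a conditional basis. This idea comes from counterexamples in semigroup theory \cite{BC91,LeM00}. Those examples concern operator norms, whereas we need a loss in the determinant.

\section{Algorithm and Analysis}

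Sections~\ref{sec:kkt} and~\ref{sec:volume} prove the uncrossing theorem. Section~\ref{sec:levels} deduces Theorem~\ref{thm:main}, and Section~\ref{sec:alg} gives the algorithm. We often use that for any ellipsoid $F$, the difference set $F-F$ is the centered translate of $F$ dilated by $2$.

\subsection{Convex Program and Optimality Conditions}\label{sec:kkt}

Fix $P_1,\dots,P_T\succ0$ and let $X_t=F_t\cap\dots\cap F_T$. Let $\mathcal Q$ be the convex cone of tuples $Q=(Q_1,\dots,Q_T)$ with $Q_1\succeq\dots\succeq Q_T\succ0$. We minimize $a(Q)+b(Q)$ over $\mathcal Q$, where
\[
a(Q)=\max_t\max_{x\in X_t}x^\top Q_tx,\qquad b(Q)=\max_t\frac{\tr(P_tQ_t^{-1})}{\lambda_t}.
\]
Let $\mathcal W$ be the convex hull of the tuples $(0,\dots,0,xx^\top,0,\dots,0)$ in which $xx^\top$ is in some position $s$ and $x\in X_s$. This set is compact. Since $X_s\subseteq F_t$ for $s\le t$, every $W\in\mathcal W$ comes with a probability vector $q$ on $[T]$ such that
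\begin{equation}\label{eq:q}
\tr(P_tW_s)\le q_s\qquad\text{for all }s\le t .
\end{equation}
For $W\in\mathcal W$ and a probability vector $p$ on $[T]$, write $\widetilde P_t=p_tP_t/\lambda_t$ and
\[
\Phi(Q;W,p)=\sum_t\tr(W_tQ_t)+\sum_t\tr(\widetilde P_tQ_t^{-1}).
\]
Then $a(Q)+b(Q)=\max_{W,p}\Phi(Q;W,p)$. The function $\Phi$ is continuous, convex in $Q$ and linear in $(W,p)$, and $(W,p)$ ranges over a compact convex set. By Sion's minimax theorem \cite{Sio58},
\begin{equation}\label{eq:minimax}
\inf_{Q\in\mathcal Q}\big(a(Q)+b(Q)\big)=\sup_{W,p}\ \inf_{Q\in\mathcal Q}\Phi(Q;W,p).
\end{equation}
Call $(W,p)$ \emph{positive} if $W_t\succ0$ and $p_t>0$ for all $t$. Positive pairs exist because each $X_t$ contains a ball. Mixing any pair with a positive pair of weight $\eps$ gives a positive pair. As $\Phi\ge0$, the new value of $\Phi$ is at least $1-\eps$ times the old one, for every $Q$. Hence the supremum in \eqref{eq:minimax} may be restricted to positive pairs.

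\begin{lemma}[Optimality conditions]\label{lem:kkt}
For every positive pair $(W,p)$ there are $G_1,\dots,G_T\in\R^{d\times d}$ such that
\[
\inf_{Q\in\mathcal Q}\Phi(Q;W,p)=2\sum_t\tr\big(\widetilde P_t^{1/2}G_t\big)
\]
and
\begin{equation}\label{eq:prefix}
Y_t:=\sum_{s\le t}\big(W_s-G_sG_s^\top\big)\succeq0\qquad\text{for all }t .
\end{equation}
\end{lemma}

\begin{proof}
On a sublevel set of $\Phi(\cdot\,;W,p)$, all $Q_t$ and $Q_t^{-1}$ are bounded. So the infimum is attained at some $Q\in\mathcal Q$. Put $G_t=Q_t^{-1}\widetilde P_t^{1/2}$.

Multiplying $Q$ by a positive scalar cannot decrease $\Phi$, so the two sums in $\Phi$ are equal. The second sum is $\sum_t\tr(\widetilde P_t^{1/2}G_t)$, which proves the identity.

Fix $t$ and $y\in\R^d$. For $\eps\ge0$, adding $\eps yy^\top$ to each of $Q_1,\dots,Q_t$ keeps the tuple in $\mathcal Q$. The derivative of $\Phi$ at $\eps=0$ is
\[
\sum_{s\le t}y^\top\big(W_s-Q_s^{-1}\widetilde P_sQ_s^{-1}\big)y=y^\top Y_ty,
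\]
and it must be nonnegative.
\end{proof}

\subsection{Volume Approximation}\label{sec:volume}

We first turn \eqref{eq:prefix} into a factorization.

\begin{lemma}[Lossless realization]\label{lem:real}
Suppose that $W_t\succeq0$ and $G_t$ satisfy \eqref{eq:prefix}. Then there are matrices $U_{st}\in\R^{d\times d}$, for $s\le t$, with
\[
G_t=\sum_{s\le t}W_s^{1/2}U_{st}.
\]
Moreover, for each $k\in[T]$, the block matrix $U^{(k)}=(U_{st})_{s\le k\le t}$ has operator norm at most $1$ and rank at most $2d$.
\end{lemma}

\begin{proof}
Let $Y_0=0$, so that $Y_{t-1}+W_t=Y_t+G_tG_t^\top$. Two matrices $M,M'$ of the same size with $MM^\top=M'M'^\top$ differ by an orthogonal right factor. So there are orthogonal $O_t\in\R^{2d\times2d}$ with
\begin{equation}\label{eq:rot}
\big[\,Y_{t-1}^{1/2}\ \ W_t^{1/2}\,\big]\,O_t=\big[\,Y_t^{1/2}\ \ G_t\,\big].
\end{equation}
Given row vectors $w_1,\dots,w_T\in\R^d$, define row vectors $y_t,g_t\in\R^d$ by
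\[
y_0=0,\qquad(y_t,g_t)=(y_{t-1},w_t)\,O_t .
\]
Then $g_t$ is a linear function of $w_1,\dots,w_t$. Write it as $g_t=\sum_{s\le t}w_sU_{st}$. If each $w_s$ is the $i$th row of $W_s^{1/2}$, then \eqref{eq:rot} and induction show that $y_t$ and $g_t$ are the $i$th rows of $Y_t^{1/2}$ and $G_t$. This proves the factorization.

The matrix $U^{(k)}$ maps $(w_1,\dots,w_k)$ to $(g_k,\dots,g_T)$ when all later inputs are zero. Summing the identities $\|y_t\|^2+\|g_t\|^2=\|y_{t-1}\|^2+\|w_t\|^2$ shows that this map is a contraction. It factors through $(y_k,g_k)\in\R^{2d}$, so its rank is at most $2d$.
\end{proof}

Each $U^{(k)}$ has at most $2d$ nonzero singular values, all at most $1$. So its squared Frobenius norm and its nuclear norm are both at most $2d$. These two bounds give the two parts of the next lemma.

\begin{lemma}[Total transfer]\label{lem:sum}
Let $u_{st}=\|U_{st}\|_F$. For all probability vectors $p,q$ on $[T]$,
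\[
\text{\upshape(a)}\quad\sum_{s\le t}\sqrt{\frac{p_tq_s}{1+\ln t}}\;u_{st}\le5\sqrt d,
\qquad\qquad
\text{\upshape(b)}\quad\sum_{s\le t}\sqrt{p_tq_s}\;u_{st}\le24d .
\]
\end{lemma}

\begin{proof}
Let $\nu_t=p_t+q_t+\frac1{t(t+1)}$ and $\nu[s,t]=\nu_s+\dots+\nu_t$. Note that $\nu[1,T]\le3$.

\emph{Part (a).} Exchanging the order of summation,
\begin{equation}\label{eq:hankel}
\sum_{s\le t}\nu[s,t]\,u_{st}^2=\sum_k\nu_k\|U^{(k)}\|_F^2\le6d .
\end{equation}
For $s<t$ we have $\nu_s/\nu[s,t]\le\ln\big(\nu[s,t]/\nu[s+1,t]\big)$. So for fixed $t$, telescoping gives
\[
\sum_{s=1}^t\frac{q_s}{\nu[s,t]}\le1+\ln\frac{\nu[1,t]}{\nu_t}\le1+\ln\big(3t(t+1)\big)\le3(1+\ln t).
\]
Therefore
\[
\sum_{s\le t}\frac{p_tq_s}{(1+\ln t)\,\nu[s,t]}\le3 .
\]
By Cauchy--Schwarz and \eqref{eq:hankel}, the sum in (a) is at most $\sqrt{18d}\le5\sqrt d$.

\emph{Part (b).} Partition an interval of length $\nu[1,T]$ into consecutive intervals $I_1,\dots,I_T$ of lengths $\nu_1,\dots,\nu_T$. For a point $c\in I_k$, let $\pi_{st}(c)$ be the length of the set
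\[
\{h\ge0:\ c-h\in I_s,\ c+h\in I_t\}.
\]
It vanishes unless $s\le k\le t$. Also $\sum_t\pi_{st}(c)\le\nu_s$ and $\sum_s\pi_{st}(c)\le\nu_t$. Let $V$ be the block matrix of the same shape as $U^{(k)}$ with blocks
\[
V_{st}=\frac{\pi_{st}(c)}{\sqrt{\nu_s\nu_t}}\cdot\frac{U_{st}}{u_{st}},
\]
where $V_{st}=0$ if $u_{st}=0$. For block vectors $x$ and $y$, Cauchy--Schwarz gives
\[
|x^\top Vy|\le\sum_{s,t}\pi_{st}(c)\,\frac{\|x_s\|}{\sqrt{\nu_s}}\,\frac{\|y_t\|}{\sqrt{\nu_t}}\le\|x\|\,\|y\| .
\]
So $V$ has operator norm at most $1$. By the duality of the operator and nuclear norms,
\[
\sum_{s\le t}\frac{\pi_{st}(c)}{\sqrt{\nu_s\nu_t}}\,u_{st}=\langle V,U^{(k)}\rangle\le2d .
\]
We now integrate over $c$. The map $(c,h)\mapsto(c-h,c+h)$ has Jacobian $2$. Hence $\int\pi_{st}(c)\,dc$ equals $\nu_s\nu_t/2$ for $s<t$, and $\nu_t^2/4$ for $s=t$. It follows that
\[
\sum_{s\le t}\sqrt{\nu_s\nu_t}\;u_{st}\le4\cdot2d\cdot3=24d .
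\]
Since $p_tq_s\le\nu_s\nu_t$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uncross}]
Fix a positive pair $(W,p)$. Take $q$ from \eqref{eq:q}, $G_t$ from Lemma~\ref{lem:kkt}, and $U_{st}$ from Lemma~\ref{lem:real}. For $s\le t$,
\[
\|\widetilde P_t^{1/2}W_s^{1/2}\|_F^2=\tr(\widetilde P_tW_s)\le p_tq_s/\lambda_t .
\]
Since $\lambda_t^{-1/2}\le(1+\ln t)^{-1/2}+d^{-1/2}$, Lemma~\ref{lem:sum} gives
\[
\sum_t\tr\big(\widetilde P_t^{1/2}G_t\big)=\sum_{s\le t}\tr\big(\widetilde P_t^{1/2}W_s^{1/2}U_{st}\big)\le\sum_{s\le t}\sqrt{\frac{p_tq_s}{\lambda_t}}\;u_{st}\le29\sqrt d .
\]
By Lemma~\ref{lem:kkt}, the value of \eqref{eq:minimax} is at most $58\sqrt d$. So some $Q\in\mathcal Q$ has $a(Q)+b(Q)\le60\sqrt d$, and hence $a(Q)b(Q)\le900d$. This product does not change when $Q$ is scaled. Scaling so that $a(Q)=1$ gives the containments and the trace bounds. Finally, by the AM--GM inequality,
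\begin{equation}\label{eq:amgm}
\frac{r(E_t)^2}{r(F_t)^2}=\det(P_tQ_t^{-1})^{1/d}\le\frac{\tr(P_tQ_t^{-1})}d\le900\lambda_t .
\end{equation}
\end{proof}

\subsection{Coverage at All Levels}\label{sec:levels}

For $\beta$-conditioned ellipsoids, we can replace $t$ by $O(\log\beta)$ in the uncrossing bound.

\begin{lemma}[Bounded condition number]\label{lem:beta}
Let $1\le\beta<\infty$ and $m=\lceil2\log_2\beta\rceil+1$. Let $X_1\subseteq\dots\subseteq X_T\subseteq\R^d$ and $0<\rho_1\le\dots\le\rho_T$. Suppose that each $X_t$ lies in a centered $\beta$-conditioned ellipsoid $F_t$ with $r(F_t)\le\rho_t$. Then there are centered ellipsoids $E_1\subseteq\dots\subseteq E_T$ with
\[
X_t\cup(\rho_t/\beta)B\subseteq E_t\qquad\text{and}\qquad r(E_t)\le60\sqrt{3\lambda_{\min\{t,m\}}}\;\rho_t .
\]
\end{lemma}

\begin{proof}
Round each $\rho_t$ up to a power of $2$, losing a factor $2$. Among indices with the same rounded value, keep only the last, and let its ellipsoid serve the whole group. After renumbering, the index that serves $t$ is at most $t$. So it suffices to prove the bound with $30$ in place of $60$, under the assumption $\rho_{t+1}\ge2\rho_t$.

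Dilate each $F_t$ so that $r(F_t)=\rho_t$. Then $(\rho_t/\beta)B\subseteq F_t\subseteq\beta\rho_tB$. The sets $X_t'=X_t\cup(\rho_t/\beta)B$ increase with $t$, and $X'_t\subseteq F_u$ for all $u\ge t$.

Split $[T]$ into consecutive windows $J_1,J_2,\dots$ of length $m$, where the last may be shorter. Apply Theorem~\ref{thm:uncross} to $(F_t)_{t\in J_j}$ to obtain matrices $Q_t^j$ for $t\in J_j$. For $t$ before the window, set $Q_t^j=Q^j_{\min J_j}$. For $t$ after it, set $Q_t^j=0$. Then $Q_t^j$ decreases with $t$, and $x^\top Q_t^jx\le1$ on $X'_t$ for every $t$. Define
\[
Q_t=\frac13\sum_jQ_t^j .
\]
These matrices decrease with $t$, so they define nested ellipsoids $E_t$.

Let $t\in J_i$ and $x\in X_t'$. In the sum $\sum_jx^\top Q_t^jx$, the windows before $J_i$ contribute zero. The windows $J_i$ and $J_{i+1}$ contribute at most $1$ each. For $k\ge1$, the window $J_{i+1+k}$ starts at some $u>t+km$, and $Q_t^{i+1+k}\preceq(\beta/\rho_u)^2I$ because $X'_u\supseteq(\rho_u/\beta)B$. As $\|x\|\le\beta\rho_t$ and $2^m\ge2\beta^2$, this window contributes at most
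\[
(\beta^2\rho_t/\rho_u)^2\le(\beta^22^{-km})^2\le4^{-k}.
\]
The total is less than $3$, so $X_t'\subseteq E_t$. Finally $Q_t\succeq Q_t^i/3$, and the position of $t$ within $J_i$ is at most $\min\{t,m\}$. This gives the bound on $r(E_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $t\ge1$, choose a $\beta$-conditioned ellipsoid $F_t$ with
\[
\calD(F_t)\ge1-2^{-t-1}\qquad\text{and}\qquad r(F_t)\le2\,\OPT_\beta(2^{-t-1}).
\]
The sets $X_t=\bigcap_{u\ge t}F_u$ increase with $t$, and $\calD(X_t)\ge1-2^{-t}$. Move the origin to a point of $X_1$. Then $X_t$ lies in the centered ellipsoid $F_t-F_t$, whose volume radius is at most $\rho_t:=4\,\OPT_\beta(2^{-t-1})$. The numbers $\rho_t$ are positive and nondecreasing.

For each $T$, apply Lemma~\ref{lem:beta} to $X_1,\dots,X_T$. If $\beta=\infty$, apply it with the largest condition number among $F_1,\dots,F_T$, and read $m=\infty$ below. The first ellipsoid produced always contains a centered ball that does not depend on $T$. For $\beta<\infty$ this ball is $(\rho_1/\beta)B$. For $\beta=\infty$, the compact convex set $X_1$ has nonempty interior because $\OPT_\infty(1/2)>0$, and we use a ball in $(X_1-X_1)/2$.

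The matrices $Q_t$ are therefore bounded uniformly in $t$ and $T$. Take their limits along a diagonal subsequence as $T\to\infty$. The order relations, the containments and the lower bounds on $\det Q_t$ all pass to the limit. We obtain an infinite chain of centered ellipsoids $E_t\supseteq X_t$ with $r(E_t)\le60\sqrt{3\lambda_{\min\{t,m\}}}\,\rho_t$.

For $\alpha\in[2^{-t},2^{-t+1})$, let $E(\alpha)=E_t$. Its coverage is at least $1-2^{-t}\ge1-\alpha$. Since $\alpha/4<2^{-t-1}$, we have $\rho_t\le4\,\OPT_\beta(\alpha/4)$. Finally $t\le1+\log_2(1/\alpha)$ and $m\le2+2\log_2\beta$, which gives $\lambda_{\min\{t,m\}}\le4\Lambda(d,\beta,\alpha)$.
\end{proof}

\subsection{Algorithmic Guarantee}\label{sec:alg}

We use the following single-level algorithm as a black box. As in \cite{GSSV25b}, we ignore numerical precision in solving SDPs.

\begin{fact}[{\cite[Theorem 1.1]{GSSV25b}}]\label{fact:gssv}
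There are a universal constant $c_0\ge1$ and a randomized polynomial time algorithm with the following guarantee. Let $\calD$ be uniform on $n$ given points, and let $\alpha,\gamma\in(0,1)$ and $\beta\ge1$. With high probability, the algorithm returns an ellipsoid $F$ with
\[
\calD(F)\ge1-c_0\alpha/\gamma\qquad\text{and}\qquad r(F)\le(4\beta)^{2\gamma(1+1/d)}\,\OPT_\beta(\alpha).
\]
\end{fact}

Coverage can be checked. So we can make the failure probability exponentially small by repeating the algorithm and keeping the smallest valid output. If an output is flat, we thicken it until its volume radius is positive but at most $\Delta/(2\beta)$, where $\Delta$ is the least distance between distinct input points. This preserves the guarantee for $\alpha\le1/2$, since $\OPT_\beta(1/2)>0$ implies $\OPT_\beta(1/2)\ge\Delta/(2\beta)$.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Nested Coverage Ellipsoids}\end{center}
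\textbf{Input:} a multiset $A$ of $n$ points in $\R^d$, and parameters $\gamma\in(0,1)$, $\beta\ge1$\\
\textbf{Output:} a nested system $E(\alpha)$, $\alpha\in(0,1)$
\begin{enumerate}
\item Let $T=\lceil\log_2n\rceil+1$. For each $t\in[T]$, run the algorithm of Fact~\ref{fact:gssv} at level $\gamma2^{-t-1}/c_0$ to obtain $F_t$. Write $F_t-F_t=\{x:x^\top P_tx\le1\}$.
\item Let $A_t=A\cap F_t\cap\dots\cap F_T$, and pick any $o\in A_1$.
\item Solve the following SDP in the variables $S_1,\dots,S_T$:
\begin{align*}
&0\prec S_1\preceq S_2\preceq\dots\preceq S_T,\\
&(a-o)(a-o)^\top\preceq S_t&&\text{for all }t\text{ and all }a\in A_t,\\
&\tr(P_tS_t)\le900\,d\lambda_t&&\text{for all }t .
\end{align*}
\item Let $E_t=\{x:(x-o)^\top S_t^{-1}(x-o)\le1\}$. Return $E(\alpha)=E_{t(\alpha)}$, where $t(\alpha)=\min\{T,\lceil\log_2(1/\alpha)\rceil\}$.
\end{enumerate}
\end{tcolorbox}
\caption{Turning single-level confidence ellipsoids into a nested system.}
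\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Run the algorithm in Figure~\ref{fig:alg}, and condition on all $T$ calls succeeding. Each $F_t$ misses at most $2^{-t-1}n$ points, so $A_t$ misses at most $2^{-t}n$. In particular, $A_1$ is nonempty and $A_T=A$.

For $u\ge t$ we have $A_t-o\subseteq F_u-F_u$. Also, $xx^\top\preceq S$ is equivalent to $x^\top S^{-1}x\le1$. So Theorem~\ref{thm:uncross} shows that the SDP is feasible, with $S_t=Q_t^{-1}$. Any solution gives nested ellipsoids $E_t\supseteq A_t$, and hence a nested system.

By \eqref{eq:amgm}, $r(E_t)\le60\sqrt{\lambda_t}\,r(F_t)$. For $t=t(\alpha)$ we have $\lambda_t\le4\Lambda(d,\infty,\alpha)$ and $\gamma2^{-t-1}/c_0\ge c_1\gamma\alpha$, where $c_1=1/(4c_0)$. The volume bound now follows from Fact~\ref{fact:gssv}. The algorithm handles $O(\log n)$ levels and solves one further SDP of polynomial size.
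\end{proof}

\section{Lower Bounds}

\subsection{The Iterated Logarithm Is Necessary}

Fix $K\ge1$ and an integer $1\le L\le d$. We construct a distribution on which every nested system loses a factor $\sqrt L/8$. We then choose $L$.

\paragraph{The benchmark ellipsoids.} Let $T=100^L$. Split the coordinates into $m=\lceil d/L\rceil$ blocks of size $L$, where the last may be shorter. Number the coordinates of each block from $1$. We use the following objects.
\begin{itemize}
\item $Z$ is the diagonal matrix that multiplies coordinate $j$ of each block by $z_j=(1-100^{-j})^{1/2}$. We also set $z_0=0$.
\item $D$ takes differences within each block: $(Dx)_j=x_j-x_{j-1}$, with $x_0=0$. It satisfies $\det D=1$, $\|D\|\le2$ and $\|D^{-1}\|\le L$.
\item For $i\in[m]$ and $\ell\in[L]$, the \emph{step vector} $v^i_\ell$ is the indicator vector of the coordinates $j\ge\ell$ of block $i$. Thus $Dv_\ell^i$ is a standard basis vector in block $i$, or zero if that block has fewer than $\ell$ coordinates.
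\end{itemize}
For $t=0,\dots,T-1$, let
\[
F_t=\{x:\|DZ^tx\|\le1\}.
\]
This ellipsoid contains $\frac12B$, and its condition number is at most $2Lz_1^{-T}\le e^T$.

The $z_j$ increase with $j$. So for $k\ge0$, the vector $Z^kv_\ell^i$ is nondecreasing within its block, with entries in $[0,1]$. Its differences are nonnegative and sum to at most $1$. Hence
\begin{equation}\label{eq:step}
\|DZ^kv^i_\ell\|\le1 .
\end{equation}

\paragraph{The distribution.} Let \emph{layer $t$} be the law of
\[
\frac1{\sqrt m}\sum_{i=1}^m\sigma_iZ^{-t}v_\ell^i,
\]
where $\ell\in[L]$ and $\sigma\in\{\pm1\}^m$ are independent and uniform. The blocks are orthogonal, so \eqref{eq:step} shows that $F_t$ contains the support of every layer $s\le t$.

Let $\eta=1/(16KL)$. The distribution $\calD$ gives weight $\eta^{t+1}$ to layer $t$, for $t=0,\dots,T-1$. It spreads the remaining weight, which is at least $14/15$, uniformly over $\frac12B$. In particular $\OPT_\infty(1/2)>0$. Define the levels
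\[
\alpha_t^*=\frac{\eta^{t+1}}{8L}.
\]
The mass outside $F_t$ is at most $2\eta^{t+2}=\alpha^*_t/K$. Therefore
\begin{equation}\label{eq:bench}
\OPT_\beta(\alpha^*_t/K)\le r(F_t)\qquad\text{whenever }\beta\ge e^T .
\end{equation}

\paragraph{Analysis.} Take any nested system, and write $E_t=E(\alpha_t^*)=\{x:(x-o_t)^\top Q_t(x-o_t)\le1\}$. Since $E_t-E_t\subseteq E_{t+1}-E_{t+1}$, we have $Q_0\succeq\dots\succeq Q_{T-1}$. Let $H_t=Z^{-t}Q_tZ^{-t}$. Because $\det D=1$,
\begin{equation}\label{eq:ratio}
r(E_t)/r(F_t)=\det(H_t)^{-1/(2d)} .
\end{equation}
The first claim uses only coverage, and the second uses only nestedness.

\begin{claim}\label{clm:cover}
For all $0\le t<T$ and $\ell\in[L]$, we have $\sum_i(v^i_\ell)^\top H_tv_\ell^i\le8m$.
\end{claim}

\begin{proof}
The ellipsoid $E_t$ misses at most a $1/(8L)$ fraction of layer $t$. Draw $x$ from this layer conditioned on the value of $\ell$. Then $\Pr[x\notin E_t]\le1/8$. The law of $x$ is symmetric, so with probability at least $3/4$ both $x$ and $-x$ lie in $E_t$. In that case $\xi:=x^\top Q_tx\le1$.

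We can write $\xi=\|\sum_i\sigma_iy_i\|^2$ with $y_i=m^{-1/2}H_t^{1/2}v_\ell^i$. So
\[
\E\xi^2=(\E\xi)^2+2\sum_{i\ne j}\langle y_i,y_j\rangle^2\le3(\E\xi)^2 .
\]
The Paley--Zygmund inequality gives $\Pr[\xi>\E\xi/8]\ge(7/8)^2/3>1/4$. Since $\Pr[\xi>1]\le1/4$, it follows that $\E\xi\le8$, which is the claim.
\end{proof}

Extend the sequence to negative $t$ by $Q_t=Q_0$ and $H_t=Z^{-t}Q_0Z^{-t}$. Let
\[
H=\sum_{t=-\infty}^{T-1}H_t .
\]
The series converges because $\|Z\|<1$.

\begin{claim}\label{clm:diag}
We have $\tr H\le2\sum_i(v_1^i)^\top Hv_1^i$.
\end{claim}

\begin{proof}
Let $\Delta_u=Q_u-Q_{u+1}\succeq0$ for $0\le u<T$, with $Q_T=0$. Then $Q_t=\sum_{u\ge\max\{t,0\}}\Delta_u$. Substituting this and setting $k=u-t$ gives
\[
H=\sum_{k\ge0}Z^kNZ^k,\qquad\text{where }N=\sum_{u=0}^{T-1}Z^{-u}\Delta_uZ^{-u}\succeq0 .
\]
Within one diagonal block, the entries therefore satisfy $H_{jj'}=N_{jj'}/(1-z_jz_{j'})$. Let $j<j'$. We have $|N_{jj'}|\le\sqrt{N_{jj}N_{j'j'}}$ and $1-z_jz_{j'}\ge1-z_j\ge100^{-j}/2$. So
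\[
|H_{jj'}|\le\frac{\sqrt{(1-z_j^2)(1-z_{j'}^2)}}{1-z_jz_{j'}}\sqrt{H_{jj}H_{j'j'}}\le10^{-(j'-j)}\,(H_{jj}+H_{j'j'}).
\]
The absolute values of the off-diagonal entries of the block thus sum to at most $4/9$ of its trace. The quantity $(v_1^i)^\top Hv_1^i$ is the sum of all entries of block $i$, so it is at least half the trace of that block. Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For $k\ge1$ we have
\[
Z^kv_1^i=\sum_{\ell=1}^L(z_\ell^k-z_{\ell-1}^k)\,v_\ell^i .
\]
The coefficients are nonnegative, do not depend on $i$, and sum to $z_L^k$. By convexity and Claim~\ref{clm:cover} with $t=0$,
\[
\sum_i(v_1^i)^\top H_{-k}v_1^i\le8m\,z_L^{2k}.
\]
Also $\sum_{k\ge1}z_L^{2k}\le1/(1-z_L^2)=T$. Combining this with the two claims,
\[
\sum_{t=0}^{T-1}\tr H_t\le\tr H\le2(8mT+8mT).
\]
So some $t\in\{0,\dots,T-1\}$ has $\tr H_t\le32m\le64d/L$. By AM--GM, \eqref{eq:ratio} and \eqref{eq:bench},
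\[
r(E(\alpha_t^*))\ge\frac{\sqrt L}8\,r(F_t)\ge\frac{\sqrt L}8\,\OPT_\beta(\alpha_t^*/K).
\]

It remains to choose $L$. We need $L\le d$, $\beta\ge e^T$ and $\alpha^*_{T-1}\ge\alpha_0$. The last condition holds if $\ln(1/\alpha_0)\ge(T+1)\ln(16KL)$. Since $T=100^L$, all three conditions follow from $\Lambda(d,\beta,\alpha_0)\ge C_KL$, for a constant $C_K$ that depends only on $K$. If $\Lambda(d,\beta,\alpha_0)\ge C_K$, we take $L=\lfloor\Lambda(d,\beta,\alpha_0)/C_K\rfloor$.

Otherwise it suffices to prove a constant lower bound. The uniform distribution on $B$ gives one, because $r(E(1/2))\ge1/2$ and $\OPT_\beta\le1$ at every level.
\end{proof}

\subsection{Slack Below Four}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Choose $\tau>1$ with $K':=K\tau<4$, and let $k_0=\ln4/\ln(4/K')$. Choose $d\ge2$ with $\tau^{d-1}>4^{k_0+1}$.

For $j\in[d]$, let $\ell_j=\beta^{2^{j-d}}$. Place mass $\mu_j=\eps\tau^j$ at the point $\ell_je_j$, which we call \emph{spike $j$}. Here $\eps$ is small enough that $K\sum_j\mu_j<1/(4d)$. Divide the remaining mass equally among the $2d$ points $\pm e_j$, so that each receives more than $1/(4d)$.

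The axis-parallel ellipsoid with semi-axis $1$ in direction $j$, and $\ell_i$ in each direction $i\ne j$, is $\beta$-conditioned and misses at most spike $j$. Hence
\[
\OPT_\beta(\mu_j)^d\le\prod_{i\ne j}\ell_i .
\]

Take any nested system, and let $O_j$ be the set of spikes missed by $E(K\mu_j)$. Then $O_1\subseteq\dots\subseteq O_d$, and $O_j$ has mass at most $K\mu_j$. Each $E(K\mu_j)$ contains all the points $\pm e_i$.

\emph{Case 1: $O_j\subseteq\{1,\dots,j-1\}$ for some $j$.} Then $E(K\mu_j)$ contains the simplex with vertices $0,e_1,\dots,e_{j-1},\ell_je_j,\dots,\ell_de_d$. Therefore
\[
\frac{r(E(K\mu_j))^d}{\OPT_\beta(\mu_j)^d}\ge\frac1{d!\,\kappa_d}\cdot\frac{\ell_j}{\prod_{i<j}\ell_i}=\frac{\beta^{2^{1-d}}}{d!\,\kappa_d}.
\]
Since $d!\,\kappa_d\le(2d)^d$, the theorem holds with $\theta=2^{1-d}/d$.

\emph{Case 2: every $O_j$ contains an index that is at least $j$.} We show that this is impossible. Let $b_0=0$, and let $b_{k+1}=\max O_{b_k+1}$ as long as $b_k<d$. This sequence is strictly increasing and ends at some $b_n=d$. Let $s_k=\mu_{b_1}+\dots+\mu_{b_k}$, with $s_0=0$. By nestedness, $b_1,\dots,b_{k+1}$ all lie in $O_{b_k+1}$. Hence $s_1\le K\mu_1$, and
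\[
s_{k+1}\le K\mu_{b_k+1}=K'(s_k-s_{k-1})\qquad\text{for }1\le k<n .
\]
The ratios $y_k=s_{k+1}/s_k>1$ thus satisfy $y_1\le K'$ and, for $k\ge2$,
\[
y_k\le K'(1-1/y_{k-1})\le(K'/4)\,y_{k-1}.
\]
So $1<y_k\le4(K'/4)^k$ for $1\le k<n$, which forces $n-1\le k_0$. But then
\[
\tau^{d-1}\mu_1=\mu_d\le s_n\le4^{k_0+1}\mu_1,
\]
contradicting the choice of $d$.

For $K=1$, Case 2 is already impossible when $d=2$. It would force $O_1=\{1\}$ and $O_2=\{1,2\}$, and the mass of the latter exceeds $\mu_2$. This gives $\theta=1/4$.
\end{proof}

\begin{remark}[One shape is not enough]\label{rem:dilate}
Fix any $K\ge1$. In the plane, divide mass $1/(10K)$ equally between $\pm\beta^2e_2$, and divide the rest equally among $\pm\beta e_1$ and $\pm e_2$. Then $\OPT_\beta(1/(10K))\le\beta^{1/2}$, and $\OPT_\beta\le\beta^{3/2}$ at every level. Suppose that every $E(\alpha)$ is a translated dilate of $\{x:x^\top Mx\le1\}$, where $\det M=1$. If $M_{11}\ge1$, then $r(E(1/10))\ge\beta$. Otherwise $M_{22}\ge1$, and $r(E(\alpha))\ge\beta^2$ for small $\alpha$. In both cases the system loses a factor $\sqrt\beta$.
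\end{remark}

\section{Application to Conformal Prediction}

We apply split conformal prediction \cite{GKR22} to our nested system. Given $x_1,\dots,x_{2n}\in\R^d$, run the algorithm in Figure~\ref{fig:alg} on the first $n$ points. Set $E_{T+1}=\R^d$, and define the score
\[
s(x)=\min\{t:x\in E_t\}.
\]
If the algorithm fails, let $s\equiv T+1$. Let $\widehat t(\alpha)$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $s(x_{n+1}),\dots,s(x_{2n})$, or $T+1$ if that rank exceeds $n$. The prediction sets $\widehat C(\alpha)=E_{\widehat t(\alpha)}$ are nested, and they are computed in polynomial time.

\begin{theorem}[One score for all levels]\label{thm:conformal}
Let $\gamma,\delta\in(0,1)$, $\beta\in[1,\infty)$ and $n\ge3$.
\begin{enumerate}
\item[(a)] If $x_1,\dots,x_{2n+1}$ are exchangeable, then $\Pr[x_{2n+1}\in\widehat C(\alpha)]\ge1-\alpha$ for every $\alpha$.
\item[(b)] Suppose that the points are i.i.d.\ from an atomless distribution $\calD$. There is a universal constant $C'$ such that, with probability at least $1-\delta$,
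\[
r(\widehat C(\alpha))\le C'\sqrt{\Lambda(d,\infty,\alpha)}\;(4\beta)^{2\gamma(1+1/d)}\cdot\OPT_\beta(c_1\gamma\alpha/4)
\]
holds simultaneously for all $\alpha\ge\frac{C'}\gamma\sqrt{(d^2+\ln(1/\delta))/n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition on the first $n$ points and on the randomness of the algorithm. The remaining $n+1$ scores are exchangeable. So the last of them exceeds $\widehat t(\alpha)$ with probability at most $\alpha$.

(b) Ellipsoids have VC dimension $O(d^2)$. By uniform convergence \cite{DL01}, with probability at least $1-\delta/2$ the empirical measures of both halves of the sample agree with $\calD$ on every ellipsoid up to an error
\[
\eps=O\Big(\sqrt{(d^2+\ln(1/\delta))/n}\Big).
\]
We may take $\eps\ge1/n$. The sample points are almost surely distinct, so Theorem~\ref{thm:alg} applies to the first half. By repetition, we may assume that it fails with probability at most $\delta/2$. Condition on both good events, and let $\alpha\ge4\eps/(c_1\gamma)$. In particular, $\alpha\ge16\eps$.

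The ellipsoid $E(\alpha/2)$ misses at most a fraction $\alpha/2+2\eps\le\alpha-1/n$ of the second half. So it contains at least $\lceil(1-\alpha)(n+1)\rceil$ of those points, and $\widehat C(\alpha)\subseteq E(\alpha/2)$.

An ellipsoid that misses mass at most $c_1\gamma\alpha/4$ under $\calD$ misses at most a fraction $c_1\gamma\alpha/2$ of the first half. Hence the empirical optimum at level $c_1\gamma\alpha/2$ is at most $\OPT_\beta(c_1\gamma\alpha/4)$. The bound follows from Theorem~\ref{thm:alg} at level $\alpha/2$.
\end{proof}

\end{document}
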